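# Linesearches Pooled in ℓ^p Norms for Convex Bilevel Optimization Problems with VIP and CFPP Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Ceng, Zheng and Wang solve convex bilevel problems with variational inequality (VIP) and common fixed point (CFPP) constraints using a linesearch that adds up the gradient differences of two forward-backward steps. We ask in which $\ell^p$ norms such a test can be pooled over $k$ steps with a tolerance independent of $k$. For consistent problems in Hilbert spaces, with gradients uniformly continuous on bounded sets, this is possible exactly when $1<p\le2$. The largest tolerance that guarantees strong convergence for all data is $1/\big(1+\sqrt{1+1/3+\dots+1/(2k-1)}\big)$ for $p=1$ and $1/2$ for $p=2$. We determine the threshold within a factor $\sqrt2$ for $1<p<2$ and show that it has order $k^{1/p-1/2}$ for $p>2$. For a plain forward-backward run with constant stepsize the answer changes: some positive tolerance, pooled over the whole run, forces the residuals to zero exactly when $1<p<\infty$. This follows from a maximal $\ell^p$-regularity inequality for the inexact proximal point method, valid for every proper convex lower semicontinuous function with a minimizer.

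**Keywords:** forward-backward method; linesearch; variational inequality problem; fixed point; maximal regularity

**MSC:** 65K15; 90C25; 47H05; 47H10

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. Given $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Its solution set is $\mathrm{VI}(C,A)$. The common fixed point problem (CFPP) for mappings $T_1,\dots,T_N$ asks for a point of $\bigcap_i\mathrm{Fix}(T_i)$.

Many methods for the VIP descend from Korpelevich's method [1]. The subgradient extragradient step of Censor et al. [2] sends a point $q_n$ to $v_n$, where

$$u_n=P_C(q_n-\lambda_nAq_n),\quad C_n=\{v:\langle q_n-\lambda_nAq_n-u_n,v-u_n\rangle\le0\},\quad v_n=P_{C_n}(q_n-\lambda_nAu_n).\tag{1}$$

In its self-adaptive form, one fixes $\lambda_1>0$ and $\mu\in(0,1)$ and sets

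$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \mu\frac{\|q_n-u_n\|^2+\|v_n-u_n\|^2}{2\langle Aq_n-Au_n,v_n-u_n\rangle}\Big\}\tag{2}$$

if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise.

The convex bilevel optimization problem is to minimize a strongly convex function $\omega$ over $S_*=\operatorname{argmin}\Phi$, where $\Phi=f+g$. We use the following hypotheses.

**Hypothesis 1.** *$g:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous (l.s.c.), and $S_*\ne\emptyset$.*

**Hypothesis 2.** *$f:\mathcal H\to\mathbf R$ is convex and differentiable, and $\nabla f$ is uniformly continuous on bounded sets.*

Put $FB_\alpha=\mathrm{prox}_{\alpha g}(I-\alpha\nabla f)$. Along an orbit $z_i=FB_\alpha(z_{i-1})$, write

$$d_i=\|z_i-z_{i-1}\|,\qquad e_i=\alpha\|\nabla f(z_i)-\nabla f(z_{i-1})\|.$$

Bello Cruz and Nghia [3] reduce $\alpha$ until $e_1\le\delta d_1$, where $\delta<1/2$. Two-step variants were proposed in [4,5]. Zeng et al. [6] combine (1)–(2) with such a variant, Linesearch C, which accepts $\alpha$ when $e_1+e_2\le2\delta(d_1+d_2)$. They obtain strong convergence for the bilevel problem with VIP and CFPP constraints, assuming $\delta<1/8$ and $0<a_1\le\alpha_n\le a_2<1$ for the accepted stepsizes.

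Linesearch C lets one step compensate for another. To see how far such compensation can go, we consider the following procedure, where $k\ge1$, $1\le p\le\infty$, $d=(d_1,\dots,d_k)$ and $e=(e_1,\dots,e_k)$.

**Linesearch $\mathrm C_{k,p}$.** Fix $z_0\in\mathcal H$, $\sigma>0$, $\theta\in(0,1)$ and a tolerance $\rho>0$. Output the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\|e\|_p\le\rho\|d\|_p.\tag{3}$$

Linesearch C is the case $k=2$, $p=1$, $\rho=2\delta$. *For which $p$ does one tolerance serve every $k$?*

For the algorithm of [6], the answer is $1<p\le2$. The sum used in Linesearch C thus lies just outside the admissible range, and we compute its exact tolerance for every $k$. For a plain forward-backward run with constant stepsize, a test pooled over the whole run can certify vanishing residuals exactly when $1<p<\infty$.

Section 2 collects the tools. Section 3 proves the positive results. Section 4 applies the methods to problems with $\ell^1$ penalties, which gives the converse statements.

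Our results improve [6] already for its own algorithm: the bounds on $\alpha_n$ can be dropped, and the exact condition on $\delta$ is $\delta\le\sqrt3-3/2$. The case $p=2$ is elementary, since it amounts to summing the usual one-step estimate. The work lies in the other exponents, where the objective may rise and fall many times inside a block.

Lemma 5 is related to the path length bounds of Gupta et al. [7], who obtain the square root of the logarithm of the condition number for quadratics. Our bound needs no curvature or stepsize restriction. Theorem 2 allows Rockafellar's relative error criterion [8] to be replaced, as far as residuals are concerned, by a cumulative one. Its continuous-time form is due to Brézis [9] for $p=2$ and to de Simon [10] for linear equations. We are not aware of an earlier proof for general convex functions and $p\ne2$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. A mapping is nonexpansive if it is 1-Lipschitzian. The mapping $A$ is pseudomonotone if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$. The operator $\mathrm{prox}_g=(I+\partial g)^{-1}$ is nonexpansive, and $\mathrm{Fix}(FB_\alpha)=S_*$.

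**Lemma 1** (see [6], Lemmas 3, 5 and 6)**.**

*(i) If $T$ is nonexpansive, $h_n\rightharpoonup h$ and $h_n-Th_n\to0$, then $Th=h$.*

*(ii) If $r_n\in\partial\Phi(h_n)$, $h_n\rightharpoonup h$ and $r_n\to0$, then $h\in S_*$.*

*(iii) If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{u\in C:\langle Av,v-u\rangle\ge0\ \forall v\in C\}$.*

**Lemma 2** ([6], Lemmas 9 and 10)**.** *Let $A$ be $L$-Lipschitzian and pseudomonotone. In (1)–(2), $\{\lambda_n\}$ is nonincreasing, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and for $x\in\mathrm{VI}(C,A)$,*

$$\|v_n-x\|^2\le\|q_n-x\|^2-\Big(1-\mu\frac{\lambda_n}{\lambda_{n+1}}\Big)\big(\|q_n-u_n\|^2+\|v_n-u_n\|^2\big).$$

The proof in [6] does not depend on how $q_n$ is produced.

**Lemma 3** ([11,12])**.** *Let $1<s<\infty$.*

*(i) If $e_i\ge0$ and $m_l=\max_{0\le j<l}\frac1{l-j}\sum_{j<i\le l}e_i$, then $\|m\|_s\le\frac s{s-1}\|e\|_s$.*

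*(ii) Let $0\le h\in L^1(\mathbf R)\cap L^s(\mathbf R)$ and $\mathcal Mh(t)=\sup_{t'>t}\frac1{t'-t}\int_t^{t'}h$. Then $\|\mathcal Mh\|_s\le\frac s{s-1}\|h\|_s$. Moreover, $\tau|\{\mathcal Mh>\tau\}|=\int_{\{\mathcal Mh>\tau\}}h$ for $\tau>0$, and hence*

$$\int(\mathcal Mh)^s=\frac s{s-1}\int h\,(\mathcal Mh)^{s-1}.$$

## 3. Convergence Analysis

In addition to Hypotheses 1 and 2, we assume the following, as in [6]:

- $A$ is Lipschitzian and pseudomonotone on $\mathcal H$, and $\|Ah\|\le\liminf\|Ah_n\|$ whenever $C\ni h_n\rightharpoonup h$.
- $T_1,\dots,T_N$ are nonexpansive self-mappings of $\mathcal H$, repeated cyclically to form $\{T_n\}$.
- $F:\mathcal H\to\mathcal H$ is a $\kappa$-contraction with $\kappa<1$.
- $\Omega=\bigcap_i\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)\cap S_*\ne\emptyset$.

The set $\Omega$ is closed and convex, so $P_\Omega F$ has a unique fixed point $x^*$.

**Algorithm 1. Initial Step:** Fix $k$, $p$, the parameters of (2) and (3), and $x_0,x_1\in\mathcal H$.

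**Iterative Steps:** For $n\ge1$, proceed as follows.

Step 1. Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\gamma_n\tau_n$.

Step 2. Obtain $\alpha_n$ from Linesearch $\mathrm C_{k,p}$ at $w_n$, and put $y_n=FB_{\alpha_n}^k(w_n)$.

Step 3. Put $q_n=T_ny_n+\delta_n(T_ny_n-T_nx_{n-1})$, where $\delta_n\ge0$ and $\delta_n\|y_n-x_{n-1}\|\le\gamma_n\tau_n$.

Step 4. Compute $u_n$, $v_n$ and $\lambda_{n+1}$ by (1)–(2).

Step 5. Put $x_{n+1}=\gamma_nF(x_n)+\beta_nx_n+(1-\beta_n-\gamma_n)v_n$.

**Condition 1.** *The sequences $\{\beta_n\},\{\gamma_n\},\{\tau_n\}$ are nonnegative, $\beta_n+\gamma_n\le1$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $\tau_n\to0$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

For $k=2$ and $p=1$, this contains Algorithm 3 of [6]. Define $\Lambda_{k,2}=1$ and

$$\Lambda_{k,p}=\Big(\sum_{i=1}^k(2i-1)^{-\frac p{2-p}}\Big)^{\frac1p-\frac12}\quad(1\le p<2),\qquad
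\underline\rho_{k,p}=\begin{cases}(1+\Lambda_{k,p})^{-1},&1\le p\le2,\\[2pt] \frac12k^{1/p-1/2},&p>2.\end{cases}$$

For a block $z_0,\dots,z_k$ with an arbitrary stepsize $\alpha>0$, put

$$a_i=(d_i-e_i)_+,\qquad b_i=\alpha\big[f(z_{i-1})-f(z_i)-\langle\nabla f(z_i),z_{i-1}-z_i\rangle\big]\ge0.$$

We begin with one-step estimates. Inequality (4) is standard, and the first inequality in (5) is of the kind used by Malitsky and Mishchenko [13].

**Lemma 4.** *Let $\alpha=1$, $\Phi_i=\Phi(z_i)$ and $r_i=\nabla f(z_i)-\nabla f(z_{i-1})-(z_i-z_{i-1})$. For $x\in\operatorname{dom}g$, put*

$$\Gamma_i(x)=\|z_i-x\|^2-\|z_{i-1}-x\|^2+2(\Phi_i-\Phi(x)).$$

*Then $r_i\in\partial\Phi(z_i)$, $a_i\le\|r_i\|$, and*

$$\Gamma_i(x)\le e_i^2-\|r_i\|^2-2b_i\qquad(i\ge1),\tag{4}$$

$$\Gamma_i(x)\le\|r_{i-1}\|^2+2(\Phi_i-\Phi_{i-1}),\qquad a_i^2\le(\Phi_{i-1}-\Phi_i)_+\qquad(i\ge2).\tag{5}$$

**Proof.** Let $\Delta_i=z_i-z_{i-1}$. Since $-\Delta_i-\nabla f(z_{i-1})\in\partial g(z_i)$, we have $r_i\in\partial\Phi(z_i)$. The triangle inequality gives $a_i\le\|r_i\|$. Adding the subgradient inequalities of $f$ at $z_{i-1}$ and of $g$ at $z_i$ gives

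$$\Gamma_i(x)\le-d_i^2+2(\Phi_i-K_i),\qquad K_i=f(z_{i-1})+\langle\nabla f(z_{i-1}),\Delta_i\rangle+g(z_i).$$

The identity $\Phi_i-K_i=\langle\nabla f(z_i)-\nabla f(z_{i-1}),\Delta_i\rangle-b_i$ yields (4).

For $i\ge2$, the subgradient inequality of $g$ at $z_{i-1}$ gives $K_i\ge\Phi_{i-1}+\langle r_{i-1},\Delta_i\rangle$. Since $-d_i^2-2\langle r_{i-1},\Delta_i\rangle\le\|r_{i-1}\|^2$, the first part of (5) follows. The second follows from $\Phi_{i-1}-\Phi_i\ge-\langle r_i,\Delta_i\rangle\ge d_i(d_i-e_i)$. □

The next lemma is the key estimate. Its proof uses earlier iterates as comparison points, a device from last-iterate analysis [14].

**Lemma 5.** *Let $1\le p\le2$, $\alpha>0$, $x\in S_*$ and $D=\|z_0-x\|^2-\|z_k-x\|^2-\sum_ib_i$. Put $\eta=(e_1^2+D_+)^{1/2}$. Then*

$$\|a\|_p\le\Lambda_{k,p}\|(\eta,e_2,\dots,e_k)\|_p,\tag{6}$$

*and consequently*

$$\|d\|_p\le(1+\Lambda_{k,p})\|e\|_p+\Lambda_{k,p}\sqrt{D_+}.\tag{7}$$

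*Both inequalities are strict if $D<0$.*

**Proof.** Since $d_i\le e_i+a_i$ and $\eta\le e_1+\sqrt{D_+}$, it suffices to prove (6). Replacing $(f,g)$ by $(\alpha f,\alpha g)$, we may take $\alpha=1$. Write $\Lambda=\Lambda_{k,p}$ and $G_i=\Phi_i-\Phi(x)\ge0$. In this proof, intervals consist of integers.

For $y\ge0$, call the maximal intervals of $\{i\in[1,k]:G_i>y\}$ the *runs at level $y$*. Any two runs are nested or disjoint. Let $h_I$ be the Lebesgue measure of the set of levels at which $I$ is a run. Then

$$G_i=\sum_{I\ni i}h_I,\qquad(G_{i-1}-G_i)_+=\sum_{\max I=i-1}h_I\quad(i\ge2).$$

By (5), we can choose $0\le t_I\le h_I$, with $t_I=0$ if $k\in I$, such that $a_i^2=\sum_{\max I=i-1}t_I$ for $i\ge2$.

**Claim 1.** For $\xi\in[1,2]$, let $\nu_I=\xi(2|I|+1)$ if $1\in I$, and $\nu_I=\xi(2|I|-1)+2$ otherwise. Then

$$a_1^2+\sum_I\nu_It_I\le\xi(e_1^2+D)+\sum_{i\ge2}e_i^2.\tag{8}$$

Multiply (4) by $\xi$ for $i=1$. For each $i\ge2$, add (4) and $\xi-1$ times the first inequality of (5). Sum these inequalities, using $\sum\Gamma_i(x)=2\sum G_i-D-\sum b_i$. The terms $b_i$ can be discarded because $\xi\le2$, and we obtain

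$$\|r_1\|^2+(2-\xi)\sum_{i\ge2}\|r_i\|^2+2\xi\sum_iG_i+2(\xi-1)(G_1-G_k)\le\xi(e_1^2+D)+\sum_{i\ge2}e_i^2.$$

When the $G_i$ are expanded, every $h_I$ has a positive coefficient. Using $h_I\ge t_I$ and $\|r_i\|\ge a_i$ gives (8).

Since $\nu_I\ge2|I|+1$, inequality (8) with $\xi=1$ settles $p=2$. From now on, let $p<2$.

**Claim 2.** Every interval $J\subset[2,k]$ satisfies $V(J):=\sum_{I\subset J}2|I|t_I\le\sum_{i\in J}e_i^2$.

The maximal runs contained in $J$ are disjoint, so we may assume that $J=[j,l]$ is a run. Then $G_i>G_{j-1}$ on $J$. A run contained in $J$ has level at least $G_{j-1}$, since otherwise it would extend to $j-1$. Hence, by (4),

$$V(J)\le2\sum_{i\in J}(G_i-G_{j-1})\le\sum_{i\in J}\Gamma_i(z_{j-1})\le\sum_{i\in J}e_i^2.$$

This proves Claim 2.

Call a list of at most $k$ weights *admissible* if its $j$th smallest member is at least $2j-1$. Put $\pi(M)=\frac p2M^{p-2}$. For admissible weights $c_j$, numbers $t_j\ge0$ and $M>0$, Hölder's inequality and concavity give

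$$\Lambda^{-p}\sum t_j^{p/2}\le\Big(\sum c_jt_j\Big)^{p/2}\le M^p+\pi(M)\Big(\sum c_jt_j-M^2\Big).\tag{9}$$

For a family $\mathcal F$ of intervals, define

$$\ell(\mathcal F)=\Lambda^{-p}\sum_{i=2}^k\Big(\sum_{I\in\mathcal F,\ \max I=i-1}t_I\Big)^{p/2}.$$

This is subadditive in $\mathcal F$. We apply (9) to a family by grouping its intervals according to their right endpoint $i-1$. Each group receives a lower bound for the weights of its members.

**Claim 3.** If $J\subset[2,k]$ is an interval and $M>0$ satisfies $M\ge e_i$ on $J$, then

$$\ell(\{I\subset J\})\le\sum_{i\in J}e_i^p+\pi(M)\Big(V(J)-\sum_{i\in J}e_i^2\Big).\tag{10}$$

We use induction on $|J|$. If $J$ is empty or $e$ vanishes on $J$, both sides vanish by Claim 2. Otherwise, the last bracket is nonpositive and $\pi$ is decreasing, so it suffices to take $M=e_m=\max_Je_i$.

An interval that contains $m$ and ends at $i-1$ has $2|I|\ge2(i-m)$, and the weights $2,4,\dots$ are admissible. Apply (9) to the subintervals of $J$ containing $m$. Apply the induction hypothesis to the two parts of $J\setminus\{m\}$. Adding the three inequalities gives (10).

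**Claim 4.** If $M=\max\{\eta,e_2,\dots,e_k\}>0$, then for a suitable $\xi\in[1,2]$,

$$\Lambda^{-p}\|a\|_p^p\le\eta^p+\sum_{i\ge2}e_i^p+\pi(M)\Big[a_1^2+\sum_I\nu_It_I-\xi\eta^2-\sum_{i\ge2}e_i^2\Big].\tag{11}$$

Note that (10) remains true with $\nu_I$ in place of $2|I|$. Let $\mathcal F_1=\{I:1\in I\}$.

*Aspect 1: $M=\eta$.* Take $\xi=1$. Apply (9) to $a_1^2$ together with $\mathcal F_1$, with weights $1,3,\dots,2k-1$. Adding (10) for $J=[2,k]$ gives (11).

In the remaining aspects, $M=e_m>\eta$ for some $m\ge2$. We apply (10) to $[2,m-1]$ and $[m+1,k]$. What is left is $a_1^2$, the family $\mathcal F_1$, and $\mathcal F_m=\{I:m\in I,\ 1\notin I\}$.

*Aspect 2: $M^{2-p}\le2\eta^{2-p}$.* Take $\xi=(M/\eta)^{2-p}$, so that $\pi(\eta)=\xi\pi(M)$. Apply (9) to $\mathcal F_1$, with $\eta$ in place of $M$ and weights $\nu_I/\xi=3,5,\dots$. This gives

$$\ell(\mathcal F_1)\le\eta^p+\pi(M)\Big(\sum_{I\in\mathcal F_1}\nu_It_I-\xi\eta^2\Big).$$

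Then apply (9) with $M$ to $a_1^2$ together with $\mathcal F_m$, using the weights $1$ and $2(i-m)+1$. Addition gives (11).

*Aspect 3: $M^{2-p}>2\eta^{2-p}$.* Take $\xi=2$. An interval of $\mathcal F_1\cup\mathcal F_m$ ending at $i-1$ has $\nu_I=4i-2$ if $i\le m$, and $\nu_I\ge4(i-m)$ if $i>m$. These bounds are distinct even integers, all at least $4$. Together with the weight $1$ for $a_1^2$, they are admissible. Apply (9) and add the inequality $0\le\eta^p-2\pi(M)\eta^2$, which holds in this aspect. This gives (11).

By (8), the square bracket in (11) is at most $\xi(D-D_+)$. This proves (6), with strict inequality if $D<0$. Finally, if $M=0$, then (8) forces $a=0$ and $D=0$. □

**Lemma 6.** *Let $0<\rho\le\underline\rho_{k,p}$ and $x\in S_*$.*

*(i) Linesearch $\mathrm C_{k,p}$ terminates, and the accepted block satisfies $\|z_k-x\|\le\|z_0-x\|$.*

*(ii) Let $w_n\rightharpoonup z$, and let $y_n$ end the accepted block started at $w_n$. If $\|w_n-x\|^2-\|y_n-x\|^2\to0$, then $y_n-w_n\to0$ and $z\in S_*$.*

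**Proof.** By Hypothesis 2, $\nabla f$ is bounded on balls. For $\alpha\le\sigma$,

$$\|FB_\alpha(w)-x\|\le\|w-x\|+\sigma\|\nabla f(w)-\nabla f(x)\|.$$

Thus all trial blocks started in a bounded set stay in one ball and satisfy $e_i\le c\alpha$ for a constant $c$. Following the idea of [3], we make two observations about blocks started at $w_n\rightharpoonup z$ with stepsizes $\hat\alpha_n\le\sigma$.

(a) If $d_1/\hat\alpha_n\to0$, then $z\in S_*$. Indeed, $z_1\rightharpoonup z$, and $\partial\Phi(z_1)$ contains a vector of norm at most $(d_1+e_1)/\hat\alpha_n$. This tends to zero by uniform continuity, so Lemma 1(ii) applies.

(b) If $\hat\alpha_n\to0$ and these stepsizes are rejected, then $z\in S_*$. Indeed, $\|d\|_p<\|e\|_p/\rho\to0$. Uniform continuity gives $\|e\|_p/\hat\alpha_n\to0$, so (a) applies.

If the search never ended at $w$, then (b) would give $w\in S_*$. But at such a point the first trial is accepted, so the search terminates.

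For $p>2$, inequality (3) implies $\|e\|_2\le k^{1/2-1/p}\|e\|_p\le\frac12\|d\|_2$. We may therefore suppose $p\le2$ when estimating accepted blocks. If $D<0$, the strict form of (7) contradicts (3). Thus $D\ge0$, which proves (i).

In (ii), it follows that $D\to0$ and $b_i\to0$. Let $\alpha_n$ be the accepted stepsizes, and suppose that $e_i\ge\epsilon>0$ along a subsequence. Then $\alpha_n\ge\epsilon/c$. The function $\psi=f-\langle\nabla f(z_i),\cdot\rangle$ is minimal at $z_i$, and $\|\nabla\psi(z_{i-1})\|\ge\epsilon/\sigma$. By uniform continuity, there is $t>0$, independent of $n$, such that moving a distance $t$ from $z_{i-1}$ against $\nabla\psi(z_{i-1})$ lowers $\psi$ by at least $t\epsilon/(2\sigma)$. Hence

$$b_i=\alpha_n\big(\psi(z_{i-1})-\psi(z_i)\big)\ge t\epsilon^2/(2c\sigma),$$

a contradiction. So $e\to0$, and (7) gives $d\to0$ and $y_n-w_n\to0$.

If $\inf\alpha_n>0$, apply (a). Otherwise, apply (b) to a subsequence of the rejected stepsizes $\alpha_n/\theta$. In both cases $z\in S_*$. □

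**Theorem 1.** *Fix $k\ge1$ and $1\le p\le\infty$. Under the standing assumptions and Condition 1, if $0<\rho\le\underline\rho_{k,p}$, then Algorithm 1 converges strongly to $x^*=P_\Omega F(x^*)$.*

**Proof.** By Lemma 2, we may discard finitely many indices and assume $1-\mu\lambda_n/\lambda_{n+1}\ge(1-\mu)/2$. Lemmas 2 and 6 give

$$\|v_n-x^*\|\le\|q_n-x^*\|\le\|y_n-x^*\|+\gamma_n\tau_n\le\|x_n-x^*\|+2\gamma_n\tau_n.\tag{12}$$

With $\bar\gamma_n=(1-\kappa)\gamma_n$, it follows that

$$\|x_{n+1}-x^*\|\le(1-\bar\gamma_n)\|x_n-x^*\|+\gamma_n\big(\|Fx^*-x^*\|+2\tau_n\big).$$

Hence all the iterates are bounded. Put $\Psi_n=\|x_n-x^*\|^2$ and

$$R_n=\big(\|w_n-x^*\|^2-\|y_n-x^*\|^2\big)+\|q_n-u_n\|^2+\|v_n-u_n\|^2+\|v_n-x_n\|^2.$$

**Claim 1.** For some $c>0$ and all large $n$,

$$\Psi_{n+1}\le\Psi_n-cR_n+O(\gamma_n),\qquad\Psi_{n+1}\le(1-\bar\gamma_n)\Psi_n+\bar\gamma_n\chi_n,\tag{13}$$

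where $\chi_n=\frac2{1-\kappa}\langle Fx^*-x^*,x_{n+1}-x^*\rangle+O(\tau_n)$.

Since $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n+O(\gamma_n)$, we have

$$\Psi_{n+1}\le\beta_n\Psi_n+(1-\beta_n)\|v_n-x^*\|^2-\beta_n(1-\beta_n)\|v_n-x_n\|^2+O(\gamma_n).$$

Lemma 2, (12) and $w_n-x_n=O(\gamma_n)$ now give the first inequality. The second follows from (12) and

$$\Psi_{n+1}\le\gamma_n\|Fx_n-Fx^*\|^2+\beta_n\Psi_n+(1-\beta_n-\gamma_n)\|v_n-x^*\|^2+2\gamma_n\langle Fx^*-x^*,x_{n+1}-x^*\rangle.$$

**Claim 2.** If $n_j\to\infty$ and $\sum_{i=0}^{N-1}R_{n_j+i}\to0$, then $\limsup_j\chi_{n_j+i}\le0$ for $0\le i<N$.

Passing to subsequences, assume $x_{n_j}\rightharpoonup z$. Apply Lemma 6(ii) successively for $n=n_j+i$, $0\le i<N$. The points $w_n,y_n,T_ny_n,q_n,u_n,v_n,x_{n+1}$ all differ from $x_{n_j}$ by $o(1)$, and $z\in S_*$. Every $T_l$ occurs among these $N$ indices, so $z\in\bigcap_l\mathrm{Fix}(T_l)$ by Lemma 1(i).

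For the VIP we use the argument of [6], along $n=n_j$. Since $u_n\rightharpoonup z$, we have $z\in C$. If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Au_n\|>0$. Fix $v\in C$. The projection defining $u_n$, together with $q_n-u_n\to0$, gives $\epsilon_n:=\langle Au_n,u_n-v\rangle_+\to0$. Thus

$$v_n':=v+\epsilon_nAu_n/\|Au_n\|^2\to v,\qquad\langle Au_n,v_n'-u_n\rangle\ge0.$$

Pseudomonotonicity gives $\langle Av_n',v_n'-u_n\rangle\ge0$, and in the limit $\langle Av,v-z\rangle\ge0$. By Lemma 1(iii), $z\in\Omega$. Therefore $\langle Fx^*-x^*,z-x^*\rangle\le0$, which proves the claim.

**Claim 3.** $\Psi_n\to0$.

Fix $\epsilon>0$. By Claim 2, there is $\epsilon'>0$ such that, for every large $n$, either $\chi_{n+i}\le\epsilon$ for all $0\le i<N$, or $\sum_{i=0}^{N-1}R_{n+i}\ge\epsilon'$. In the first case, (13) gives

$$\Psi_{n+N}-\epsilon\le(\Psi_n-\epsilon)\prod_{i=0}^{N-1}(1-\bar\gamma_{n+i}).$$

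In the second case, $\Psi_{n+N}\le\Psi_n-c\epsilon'/2$ for large $n$. This implies the same inequality, because $\Psi_n$ is bounded and the product tends to $1$. Iterating and using $\sum\bar\gamma_n=\infty$, we obtain $\limsup\Psi_n\le\epsilon$. □

**Remark 1.** If $\omega$ is strongly convex with Lipschitzian gradient, then $F=I-s\nabla\omega$ is a contraction for small $s>0$. The limit $x^*$ then minimizes $\omega$ over $\Omega$, so it solves the constrained bilevel problem.

We next pool the test over an entire forward-backward run. By Lemma 4, such a run is an inexact proximal point sequence for $\alpha\Phi$ whose errors have norms $e_i$. The following theorem allows arbitrary errors. Put

$$C_p=\frac{\sqrt{17}\,p}{p-1}\quad(1<p<2),\qquad C_2=1,\qquad C_p=3p\sqrt{\frac p{p-2}}\quad(2<p<\infty).$$

**Theorem 2.** *Let $\varphi$ be a proper convex l.s.c. function on $\mathcal H$ with a minimizer $x$. For arbitrary $z_0,\varepsilon_1,\dots,\varepsilon_k\in\mathcal H$, let $z_i=\mathrm{prox}_\varphi(z_{i-1}+\varepsilon_i)$, $d_i=\|z_i-z_{i-1}\|$ and $e_i=\|\varepsilon_i\|$. Then, for $1<p<\infty$,*

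$$\|d\|_p\le C_p\|e\|_p+(1+C_p)\|z_0-x\|.$$

**Proof.** Replace $z_0$ by $x$ and $\varepsilon_1$ by $\varepsilon_1+z_0-x$. This changes only $d_1$ and $e_1$, each by at most $\|z_0-x\|$. So assume $z_0=x$, and write $\varphi_i=\varphi(z_i)$. Since $r_i=\varepsilon_i+z_{i-1}-z_i\in\partial\varphi(z_i)$,

$$\varphi_{i-1}-\varphi_i\ge d_i^2-e_id_i\ge\tfrac12(d_i^2-e_i^2).\tag{14}$$

Summing and using $\varphi_0\le\varphi_k$ settles $p=2$.

*Aspect 1: $1<p<2$.* We truncate along level sets of a maximal function, an idea from Lewis [15]. Let $m_l$ be as in Lemma 3(i). We first show that

$$\varphi_l-\varphi_j\le2(l-j)m_l^2\qquad(0\le j<l\le k).\tag{15}$$

Otherwise, fix $l$ and take the largest $j$ violating (15). Then $\varphi_i-\varphi_j>2(i-j)m_l^2$ for $j<i\le l$. With $E=\sum_{j<i\le l}e_i\le(l-j)m_l$, summation gives $\sum_{j<i\le l}(\varphi_i-\varphi_j)>E^2$. On the other hand, with $Y_i=\|z_i-z_j\|$,

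$$0<\varphi_i-\varphi_j\le\langle r_i,z_i-z_j\rangle\le Y_i(e_i+Y_{i-1}-Y_i).$$

The last bracket is positive, so $Y_i\le E$ by induction. Summing now gives $\sum_{j<i\le l}(\varphi_i-\varphi_j)\le E^2$, a contradiction.

Fix $\tau>0$. List the indices with $m_i\le\tau$ as $l_1<\dots<l_n$, and put $l_0=0$. Since $m_{l-1}\le2m_l$ for $l\ge2$, inequality (15) gives

$$\varphi_{l_j-1}-\varphi_{l_{j-1}}\le8\tau^2(l_j-1-l_{j-1}).$$

Combine this with (14) at each $l_j$, and use $\varphi_{l_n}\ge\varphi_0$ and $e_i\le m_i$. The result is

$$\sum_{m_i\le\tau}d_i^2\le\sum_{m_i\le\tau}m_i^2+16\tau^2\,\#\{i:m_i>\tau\}.$$

Indices with $m_i=0$ have $d_i=0$ and may be omitted. Multiplying by $(2-p)\tau^{p-3}$ and integrating over $\tau>0$ gives $\sum d_i^2m_i^{p-2}\le17\sum m_i^p$. By Hölder's inequality,

$$\sum d_i^p\le\Big(\sum d_i^2m_i^{p-2}\Big)^{p/2}\Big(\sum m_i^p\Big)^{1-p/2}\le17^{p/2}\sum m_i^p.$$

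Lemma 3(i) completes this aspect.

*Aspect 2: $2<p<\infty$.* Extend the sequence to $\mathbf Z$ by putting $z_i=x$ for $i\le0$ and $\varepsilon_i=0$ for $i\notin[1,k]$. By (14), $d\in\ell^2\subset\ell^p$. For $j<l$, inequality (14) and the subgradient inequality at $z_j$ give

$$\sum_{j<i\le l}(d_i^2-e_id_i)\le\varphi_j-\varphi_l\le(d_j+e_j)\sum_{j<i\le l}d_i.$$

By the Cauchy–Schwarz inequality,

$$\Big(\frac1{l-j}\sum_{j<i\le l}d_i^2\Big)^{1/2}\le d_j+e_j+\Big(\frac1{l-j}\sum_{j<i\le l}e_i^2\Big)^{1/2}.\tag{16}$$

Regard $d$ and $e$ as functions equal to $d_j$ and $e_j$ on $[j,j+1)$. Put $U=(\mathcal M(d^2))^{1/2}$ and $W=(\mathcal M(e^2))^{1/2}$. For $t\in[j,j+1)$, the right side of (16) is at most $d_j+(1+\sqrt2)W(t)$. Any average of $d^2$ over $[t,t']$ is at most the largest of $d_j^2$ and the averages of $d_i^2$ in (16). Hence $d\le U\le d+3W$. Lemma 3(ii), with $s=p/2$, gives

$$2\int U^p=p\int(U^2-d^2)U^{p-2}\le6p\int WU^{p-1}.$$

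Since $U\in L^p$, Hölder's inequality and Lemma 3(ii) yield $\|d\|_p\le\|U\|_p\le3p\|W\|_p\le C_p\|e\|_p$. □

**Corollary 1.** *Let $1<p<\infty$, $0<\rho<1/C_p$ and $\alpha>0$. If the orbit $z_i=FB_\alpha^i(z_0)$ satisfies (3) for infinitely many $k$, then*

$$\Big(\sum_{i=1}^\infty\operatorname{dist}(0,\partial\Phi(z_i))^p\Big)^{1/p}\le\frac{(1+\rho)(1+C_p)}{\alpha(1-\rho C_p)}\operatorname{dist}(z_0,S_*).$$

**Proof.** For each such $k$, Theorem 2 gives $(1-\rho C_p)\|d\|_p\le(1+C_p)\operatorname{dist}(z_0,S_*)$. Use $\alpha\operatorname{dist}(0,\partial\Phi(z_i))\le d_i+e_i$ and let $k\to\infty$. □

**Corollary 2.** *Let $\varphi$ and $x$ be as in Theorem 2, $1<p<\infty$ and $h\in L^p(0,T;\mathcal H)$. The mild solution of $u'+\partial\varphi(u)\ni h$, $u(0)=x$, lies in $W^{1,p}(0,T;\mathcal H)$, and $\|u'\|_{L^p}\le C_p\|h\|_{L^p}$.*

**Proof.** Put $\tau=T/k$. Apply Theorem 2 to $\tau\varphi$, with $z_0=x$ and $\varepsilon_i=\int_{(i-1)\tau}^{i\tau}h$. By Hölder's inequality, the piecewise linear interpolants satisfy the stated bound. These implicit Euler approximations converge uniformly to the mild solution [16]. The bound passes to the limit by weak compactness in $L^p(0,T;\mathcal H)$. □

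## 4. An Application

We now apply the methods to problems with a weighted $\ell^1$ penalty, as in the LASSO, and a one-sided Huber loss. The loss is the convex function $\phi_\epsilon\ge0$ defined by $\phi_\epsilon(0)=0$ and $\phi_\epsilon'(t)=\min\{t_+/\epsilon,1\}$. Put

$$\overline\rho_{k,p}=\begin{cases}\min\{\frac12,(1+\Lambda_{k,p}^p)^{-1/p}\},&1\le p\le2,\\[2pt] 2k^{1/p-1/2},&p>2.\end{cases}$$

**Theorem 3.** *In each statement below, the space can be taken finite-dimensional and $\nabla f$ Lipschitzian.*

*(i) Let $\rho>\overline\rho_{k,p}$. Whatever the other parameters are, there are data satisfying the standing assumptions, with $A=0$ and $N=1$, for which Algorithm 1 generates a constant sequence outside $\Omega$.*

*(ii) Let $p\in\{1,\infty\}$ and $\rho>0$. There is a forward-backward orbit with constant stepsize that satisfies (3) for infinitely many $k$, although $S_*\ne\emptyset$ and $\inf_i\operatorname{dist}(0,\partial\Phi(z_i))>0$.*

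**Proof.** For (i), it suffices to find $f$, $g$ and a block with $\alpha=1$ satisfying (3), such that

$$0\in S_*,\qquad z_0\notin S_*,\qquad\|z_k\|\ge\|z_0\|.\tag{17}$$

Indeed, divide $f$ and $g$ by $\sigma$, so that this block is the first trial. Take $C=\mathcal H$, $A=0$, $F\equiv z_0$ and

$$T_1x=\min\{\|x\|/\|z_0\|,1\}\,z_0.$$

Here $F=I-\nabla\omega$ for $\omega=\frac12\|\cdot-z_0\|^2$. The mapping $T_1$ is nonexpansive, $0\in\Omega$, and $T_1z_k=T_1z_0=z_0$. Starting from $x_0=x_1=z_0$, both inertial terms vanish, and $x_n=z_0$ for all $n$.

*Aspect 1: $1\le p\le2$.* Choose $1=c_1\ge\dots\ge c_k\ge c_{k+1}=0$. On $\mathbf R^k$, define

$$\zeta_l=(c_l^2-c_{l+1}^2)^{1/2},\qquad g(x)=\sum_l\zeta_l|x_l|,\qquad x^{(i)}=\big((l-i)_+\zeta_l\big)_{l=1}^k.$$

Soft thresholding gives $\mathrm{prox}_g(x^{(i-1)})=x^{(i)}$. Moreover,

$$\|\zeta\|=1,\qquad\|x^{(i)}-x^{(i-1)}\|=c_i,\qquad x^{(k)}=0,\qquad Q:=\|x^{(0)}\|^2=\sum_i(2i-1)c_i^2.$$

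Let $E>\sqrt Q$ and $0<\epsilon<1$. On $\mathbf R^k\times\mathbf R$, keep this $g$ and put

$$f(x,r)=\phi_\epsilon(E\langle\zeta,x\rangle-\epsilon r),\qquad z_0=(x^{(0)}+E\zeta,R),$$

where $\epsilon R=E\langle\zeta,x^{(0)}\rangle+E^2-\epsilon$. The argument of $\phi_\epsilon$ equals $\epsilon$ at $z_0$, so $\nabla f(z_0)=(E\zeta,-\epsilon)$. At each point $(x^{(i)},R+\epsilon)$, the argument is at most $\epsilon-E^2<0$. Hence $z_i=(x^{(i)},R+\epsilon)$ for $i\ge1$, and

$$e=\big(\sqrt{E^2+\epsilon^2},0,\dots,0\big),\qquad d=\big(\sqrt{(E+1)^2+\epsilon^2},c_2,\dots,c_k\big),$$

$$\|z_k\|^2-\|z_0\|^2=E^2-Q-2\epsilon+\epsilon^2.$$

Since $\Phi\ge0=\Phi(0)$ and $\Phi(z_0)>0$, condition (17) holds for small $\epsilon$. As $\epsilon\downarrow0$ and then $E\downarrow\sqrt Q$,

$$\frac{\|e\|_p}{\|d\|_p}\to\frac{\sqrt Q}{\|(\sqrt Q+1,c_2,\dots,c_k)\|_p}.$$

For $c=(1,0,\dots,0)$, this limit is $1/2$. For $p<2$ and $c_i=(2i-1)^{-1/(2-p)}$, we have $\sum c_i^p=Q$ and $Q^{1-p/2}=\Lambda_{k,p}^p$. Since $(\sqrt Q+1)^p\ge Q^{p/2}+1$, the limit is then at most $(1+\Lambda_{k,p}^p)^{-1/p}$. Thus (3) can be arranged whenever $\rho>\overline\rho_{k,p}$.

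*Aspect 2: $p>2$.* On $\mathbf R^3$, take $\epsilon=1/(4k)$, $z_0=(\sqrt{k-1},\frac12,k-1)$ and

$$g(s,t,r)=\sqrt{k-1}\,|s|,\qquad f(s,t,r)=\phi_\epsilon\Big(t-\frac r{2k}\Big)+\phi_\epsilon\Big(-t-\frac r{2k}\Big).$$

By induction, $\nabla f(z_i)=(0,(-1)^i,-\frac1{2k})$ for $0\le i\le k$, and $z_i=(0,\frac{(-1)^i}2,k-1+\frac i{2k})$ for $1\le i\le k$. Hence $e_i=2$, $d_1>\sqrt k$ and $\|z_k\|^2-\|z_0\|^2=1/4$. Again $\Phi\ge0=\Phi(0)$ and $\Phi(z_0)>0$, so (3) and (17) hold. This proves (i).

For (ii) with $p=1$, use the function $g$ of Aspect 1 on $\mathbf R^K$, with $K\ge2$ and $c_i=1/(2i-1)$. Let

$$f(x)=\phi_\epsilon(\epsilon-\langle x^{(0)},x\rangle),\qquad\epsilon=\min_{1\le i<K}\langle x^{(0)},x^{(i)}\rangle>0.$$

The function $\Phi$ is coercive, so $S_*\ne\emptyset$. With $\alpha=1$, the orbit of $0$ is the cycle $0,x^{(1)},\dots,x^{(K)}=0$. Over one period, $\sum e_i=2\sqrt Q$ and $\sum d_i\ge Q-1$, where $Q=\sum_{i\le K}1/(2i-1)$. For large $K$, inequality (3) therefore holds at every multiple of $K$.

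For $p=\infty$, take $f(s,t)=t^2$, $g(s,t)=c|s|$, $z_0=(c,1)$ and $\alpha=1$, with $c=4/\rho$. Then $z_i=(0,(-1)^i)$ for $i\ge1$, $e_i=4$ and $d_1\ge c$. So (3) holds for all $k$.

In both cases, the orbit consists of finitely many points, none of which is fixed by $FB_1$. None is a minimizer, and (ii) follows. □

Call $\rho$ *safe* for $(k,p)$ if Algorithm 1 converges strongly to $x^*$ in every Hilbert space, for all data and parameters allowed in Section 3.

**Corollary 3.**

*(i) For $p=1$, a tolerance $\rho>0$ is safe if and only if*

$$\rho\le\frac1{1+\sqrt{1+\frac13+\dots+\frac1{2k-1}}}.$$

*(ii) For $p=2$, it is safe if and only if $\rho\le1/2$.*

*(iii) Some positive tolerance is safe for every $k$ if and only if $1<p\le2$.*

**Proof.** Combine Theorems 1 and 3. We have $\underline\rho_{k,p}=\overline\rho_{k,p}$ for $p=1,2$. For $1<p<2$, the series defining $\Lambda_{k,p}$ converges as $k\to\infty$. For $p=1$ and for $p>2$, $\overline\rho_{k,p}\to0$. □

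**Remark 2.** For Linesearch C, part (i) reads $\delta\le\sqrt3-3/2\approx0.232$. For $p=4/3$, we have $\Lambda_{k,p}\le(\pi^2/8)^{1/4}$, so $\rho=0.486$ is safe for every $k$. With $p=1$, this tolerance already fails at $k=2$.

## 5. Conclusions

In the constrained bilevel algorithm, a test pooled in $\ell^p$ admits a tolerance independent of the block length exactly when $1<p\le2$. For a plain forward-backward run with constant stepsize, it can certify vanishing residuals exactly when $1<p<\infty$. The second statement comes from a maximal regularity inequality that also covers arbitrary proximal errors and subgradient flows started at a minimizer.

The tolerances are exact for $p=1$ and $p=2$. Our upper and lower bounds differ by a factor of at most $2^{1-1/p}$ for $1<p<2$, and by a factor of $4$ for $p>2$. We have not determined the exact values in these ranges, nor the best constants in Theorem 2.
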